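\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sym}{\mathfrak{S}_r}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\diag}{diag}

\title{Identifiability of mixtures of\\ two-way change-point models of\\
ladder determinantal tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A latent class model for a two-way contingency table is not identifiable
if rows and columns are independent within each of two or more classes.
We ask what happens if each class instead follows the two-way
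change-point model for ladder determinantal tables of Aoki and Hibi
(2016), with its own change-point effect. We answer this for every
ladder, every poset ideal of cells and every number $r$ of classes. The
dimension of the mixture is given by an explicit count of cells. The $r$
effects are generically identifiable if and only if a covering condition
holds, and otherwise no nonconstant rational function of them is. All
parameters are generically identifiable if and only if, in addition, no
antidiagonal of the table is too short, and this happens exactly when
the mixture has the expected dimension. For a rectangular subtable, the
covering condition says that the $2r\times 2r$ square centered at the
change point lies in the ladder.
\end{abstract}

\section{Introduction}
A latent class model explains a contingency table as the sum of $r$
unobserved tables, each of which follows a simple model. The classes can
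be interpreted only if the model is {\it identifiable}, that is, if
their parameters are determined by the distribution of the observed
table. For mixtures of independence models with three or more variables,
generic identifiability for a range of $r$ follows from Kruskal's
theorem (\cite{Kruskal}, \cite{AMR}). For two-way tables it fails for
every $r\geq 2$. The mean table is then a matrix of rank $r$, and its
factorization can be altered by an invertible $r\times r$ matrix. See
\cite{FHRZ} for the statistical consequences.

The {\it two-way change-point model} of Hirotsu (\cite{Hirotsu}) adds a
single parameter to the independence model, namely a common factor on
the cells of an upper left subtable. Markov bases and Gr\"obner bases
for models of this kind are studied in \cite{HTY}, \cite{OH} and
\cite{OT}. Aoki and Hibi (\cite{AH}) allow the structural zeros of a
{\it ladder determinantal table}, and allow the subtable to be any poset
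ideal of the cells. They prove that the toric ideal has a quadratic
Gr\"obner basis. All these works treat one class, and to our knowledge
mixtures of these models have not been considered.

The aim of this paper is to show that one change-point effect per class
can remove the whole ambiguity of the two-way latent class model, and to
determine exactly when it does. We work in the full generality of
\cite{AH}. We compute the dimension of the mixture for all $r$, and give
necessary and sufficient conditions for the identifiability of the
effects and of all the parameters. It also turns out that a general table
of the mixture has either one decomposition or infinitely many, and that
a unique decomposition can be computed from minors and one $r\times r$
eigenvalue problem.

Our problem is that of decomposing a $2\times I\times J$ tensor when at
most one of its two slices is observed in each cell. If both slices are
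fully observed, the decomposition is a classical eigenvalue problem
(\cite{LRA}), and we use this idea in our last step. The mixture is also
a secant variety of a toric variety. The general theorem of Massarenti
and Mella (\cite{MM}) derives $r$-identifiability from the
non-defectivity of the $(r+1)$st secant variety and a condition on the
Gauss map. It needs the dimensions as an input, and it does not reach
the largest $r$ for which the dimension is the expected one. Filling in
entries by minors is a standard device in low-rank matrix completion,
where finitely many completions do not in general imply a unique one
(\cite{KTT}). Finally, when the subtable is empty our variety is the
ladder determinantal variety, whose dimension is well known (\cite{HT},
\cite{Conca}).

The plan of the paper is as follows. Section 2 defines the mixtures and
the combinatorial notions in our criteria. Section 3 states the main
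results and derives them from two lemmas, which are proved in the
Appendix. Section 4 gives examples, and Section 5 discusses the limits
of the results.

\section{Preliminaries}
\subsection{Mixtures of two-way change-point models}
We write $[a,b]$ for an interval of integers. The cell $(i,j)$ lies in
row $i$, counted downwards, and in column $j$. Cells are ordered
componentwise by $\leq$. A finite set $S$ of cells is a {\it ladder} if
\begin{equation}\label{eqn:ladder}
(i,j'),(i',j)\in S,\quad i\leq i',\quad j\leq j'
\quad\Longrightarrow\quad [i,i']\times[j,j']\subset S.
\end{equation}
The cells of a ladder determinantal table in \cite{AH} are
$\{(i,j):\ell_i\leq j\leq u_i\}$ with $\ell_i$ and $u_i$ nondecreasing,
and they form a ladder.

Fix an integer $r\geq1$, a ladder $S\subset[1,I]\times[1,J]$ and a poset
ideal $B$ of $(S,\leq)$. We call $B$ {\it rectangular} if
\begin{equation}\label{eqn:rect}
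B=\{(i,j)\in S: i\leq i^*,\ j\leq j^*\}
\end{equation}
for a change point $(i^*,j^*)\in S$. It is convenient to place the table
in the larger rectangle
\[
R=[1-r,I+r]\times[1-r,J+r].
\]
A cell of $R$ is {\it red} if it is $\leq$ some cell of
$B\cup\{(0,0)\}$, and {\it blue} otherwise. The red cells form a poset
ideal of $R$, and the red cells of $S$ are those of $B$. Put
$\eps(i,j)=1$ for red cells and $\eps(i,j)=0$ for blue cells.

The mixture of $r$ change-point models has the expected cell frequencies
\begin{equation}\label{eqn:model}
x_{ij}=\sum_{k=1}^r a_{ik}b_{kj}\theta_k^{\eps(i,j)}
=U_iG^{\eps(i,j)}W_j .
\end{equation}
Here $U_i=(a_{i1},\ldots,a_{ir})$ is a row vector, $W_j$ is the column
vector with entries $b_{kj}$, and $G=\diag(\theta_1,\ldots,\theta_r)$.
We call $\theta_k$ the {\it effect} in class $k$. The mixing weights are
absorbed in the $a_{ik}$. Only the cells of $S$ are observed, but we use
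(\ref{eqn:model}) for all cells of $R$. Let $X_r\subset\CC^S$ be the
Zariski closure of the set of tables $(x_{ij})_{(i,j)\in S}$. Then $X_1$
is the toric variety of \cite{AH}, and $X_r$ is its $r$th secant
variety. The number of residual degrees of freedom is $|S|-\dim X_r$.

Regard the $a_{ik},b_{kj},\theta_k$ as independent variables. For
$E\subset R$, let $K(E)$ be the field generated over $\CC$ by the
$x_{ij}$ with $(i,j)\in E$. Thus $\dim X_r=\trdeg K(S)$. Let $L$ be the
field generated by the $\theta_k$ and the products $a_{ik}b_{kj}$ with
$(i,j)\in[1,I]\times[1,J]$. Its transcendence degree is $r(I+J)$, the
number of free parameters. The symmetric group $\Sym$ acts on $L$ by
relabeling the classes, and $K(S)$ is contained in the fixed field
$L^{\Sym}$.

\begin{Definition}
The {\it effects are identifiable} if all symmetric polynomials in
$\theta_1,\ldots,\theta_r$ belong to $K(S)$. The {\it mixture is
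identifiable} if $K(S)=L^{\Sym}$.
\end{Definition}

The second condition says that, for general parameters, the table on $S$
determines the effects and the rank one matrices $(a_{ik}b_{kj})_{i,j}$
up to the order of the classes. Throughout, ``general'' means outside a
proper algebraic subset.

\begin{Remark}
Nothing is lost by working over $\CC$. A proper algebraic subset meets
the positive real parameters in a null set. Conversely, if a real
rational function of the parameters is transcendental over $K(S)$, then
its differential is linearly independent of the $dx_{ij}$, $(i,j)\in S$,
at a general positive point. Hence it varies along a curve of positive
parameters that all give the same table.
\end{Remark}

\subsection{Balanced subtables and cuts}
A subtable $P\times Q\subset R$, with arbitrary sets $P$ of rows and $Q$
of columns, is {\it balanced} if each of its rows has only one color, or
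each of its columns has only one color. The balanced $2\times2$
subtables of $S$ are the supports of the basic moves in \cite{AH}. On a
balanced subtable, the factor $G^{\eps(i,j)}$ in (\ref{eqn:model}) can
be attached to $U_i$ or to $W_j$. Therefore
\begin{equation}\label{eqn:minors}
\text{\parbox{0.8\textwidth}{the determinant of $(x_{ij})$ on a balanced
square subtable is zero if its size is $r+1$, and is a nonzero function
if its size is $r$.}}
\end{equation}

\begin{Definition}
The {\it depth} $d(y)$ of a cell $y$ in a ladder $E\subset R$ is the
largest $k$ such that $y$ is the upper right cell of a balanced
$k\times k$ subtable contained in $E$.
\end{Definition}

The depth is easy to read off. If $y=(i,j)$ is red, then the top row of
such a subtable is red, so all its rows have one color. Hence
$d(y)\geq k$ if and only if there are $k$ rows $p\geq i$ for which
$(p,j-k+1)$ and $(p,j)$ are cells of $E$ of the same color. Similarly,
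if $y$ is blue, then $d(y)\geq k$ if and only if there are $k$ columns
$c\leq j$ for which $(i,c)$ and $(i+k-1,c)$ are cells of $E$ of the same
color.

For an integer $n$, the {\it column cut} $C_n$ consists of the red cells
in columns $>n$ and the blue cells in columns $\leq n$. {\it Row cuts}
are defined in the same way with rows. Thus $S\cap C_n$ is the set where
$B$ differs from the first $n$ columns of $S$. If it is empty, the
effects can be absorbed in the column parameters. For $r$ classes we
need a stronger condition than nonemptiness.

\begin{Definition}
A set $E\subset R$ is {\it $r$-wide} if there is no row cut or column
cut $C$ such that $E\cap C$ can be covered by $r-1$ rows together with
$r-1$ columns.
\end{Definition}

Every set containing an $r$-wide set is $r$-wide. If $S$ is $r$-wide,
then $r\leq\min(I,J)$. Finally, let $n_s(E)$ be the number of cells of
$E$ on the antidiagonal $i+j=s$, and put
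\[
\delta(E)=\sum_s\min\{r,n_s(E)\}.
\]
A $p\times q$ rectangle with $p,q\geq r$ has $\delta=r(p+q-r)$.

\section{Dimension and identifiability of the mixtures}
Our main results are the following three theorems. They hold for every
ladder $S$, every poset ideal $B$ and every $r\geq1$.

\begin{Theorem}\label{thm:dim}
The functions $x_y$ with $y\in S$ and $d(y)\leq r$ are algebraically
independent and generate $K(S)$. In particular, $X_r$ is rational and
\[
\dim X_r=|\{y\in S: d(y)\leq r\}|.
\]
\end{Theorem}

\begin{Theorem}\label{thm:effects}
If $S$ is $r$-wide, then the effects are identifiable and
$\dim X_r=\delta(S)+r^2$. If $S$ is not $r$-wide, then every nonconstant
rational function of $\theta_1,\ldots,\theta_r$ is transcendental over
$K(S)$.
\end{Theorem}

\begin{Theorem}\label{thm:main}
The following conditions are equivalent.
\begin{enumerate}
\item[(i)] The mixture is identifiable.
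\item[(ii)] $\dim X_r=r(I+J)$.
\item[(iii)] $S$ is $r$-wide, and
\begin{equation}\label{eqn:anti}
n_s(S)\geq\min\{r,\ s-1,\ I+J+1-s\}\qquad(2\leq s\leq I+J).
\end{equation}
\end{enumerate}
Whether or not they hold, every element of $L^{\Sym}$ that is algebraic
over $K(S)$ belongs to $K(S)$.
\end{Theorem}

The proofs enlarge $S$ to $R$ one cell at a time. Write
$(i',j)\preceq(i,j')$ if $i\leq i'$ and $j\leq j'$. By
(\ref{eqn:ladder}), the ladders are the convex subsets for the partial
order $\preceq$. An {\it upper corner} of a ladder is a
$\preceq$-maximal cell, and a {\it lower corner} is a $\preceq$-minimal
cell. The next two lemmas are proved in the Appendix.

\begin{Lemma}\label{lem:corner}
Let $y$ be an upper corner of a ladder $E^+\subset R$, and put
$E=E^+\setminus\{y\}$. Let $d$ be the depth of $y$ in $E^+$, and let
$\nu\geq d$ be the number of cells of $E^+$ on the antidiagonal through
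$y$.
\begin{enumerate}
\item[(a)] If $d>r$, then $x_y\in K(E)$.
\item[(b)] If $d\leq r$, then $x_y$ is transcendental over $K(E)$.
\item[(c)] If $d\leq r$ and $E$ is $r$-wide, then $\nu\leq r$ and $x_y$
is transcendental over $K(E)(\theta_1,\ldots,\theta_r)$.
\end{enumerate}
\end{Lemma}

By transposition, the same holds for a lower corner if the depth is
defined by lower left cells of balanced subtables.

\begin{Lemma}\label{lem:narrow}
If $E\subset R$ is not $r$-wide, then every nonconstant element of
$\CC(\theta_1,\ldots,\theta_r)$ is transcendental over $K(E)$.
\end{Lemma}

On the whole of $R$ the parameters can be recovered by linear algebra.

\begin{Lemma}\label{lem:frame}
We have $L^{\Sym}\subset K(R)$ and $\trdeg K(R)=\delta(R)+r^2$.
\end{Lemma}

\begin{proof}
Let $P$ and $P'$ be the first and last $r$ rows of $R$, and let $Q$ and
$Q'$ be its first and last $r$ columns. The cells of $P\times Q$ are
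red, and all cells in the rows $P'$ or the columns $Q'$ are blue. Write
$x[P,Q]$ for the submatrix of $(x_{ij})$ on $P\times Q$, and $U_P$ for
the matrix with rows $U_i$, $i\in P$. By (\ref{eqn:model}),
\begin{equation}\label{eqn:odds}
M:=x[P,Q]\;x[P',Q]^{-1}\;x[P',Q']\;x[P,Q']^{-1}=U_PGU_P^{-1}.
\end{equation}
Hence the characteristic polynomial of $G$ has coefficients in $K(R)$.
For every $(i,j)\in R$ we also have
\[
x[i,Q']\,x[P,Q']^{-1}=U_iU_P^{-1},\qquad
x[P,Q']\,x[P',Q']^{-1}\,x[P',j]=U_PW_j .
\]
Placing $M^s$ between these two vectors shows that
\begin{equation}\label{eqn:moments}
U_iG^sW_j=\sum_{k=1}^r\theta_k^s\,a_{ik}b_{kj}\in K(R)
\qquad(0\leq s<r).
\end{equation}

Let $L_R\supset L$ be the field generated by the $\theta_k$ and all
$a_{ik}b_{kj}$ with $(i,j)\in R$. Solving the Vandermonde system
(\ref{eqn:moments}) gives $L_R=K(R)(\theta_1,\ldots,\theta_r)$. This is
the splitting field of a polynomial of degree $r$, so
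$[L_R:K(R)]\leq r!$. Since $\Sym$ acts faithfully on $L_R$ and fixes
$K(R)$, we get $K(R)=L_R^{\Sym}\supset L^{\Sym}$. The transcendence
degree is $r(I+J+4r)$, while $\delta(R)=r(I+J+3r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
List the cells of $S$ in an order that extends $\preceq$. Each initial
segment of the list is a ladder, and its last cell $y$ is an upper
corner. The depth of $y$ in the segment equals its depth in $S$, because
it depends only on the cells $\preceq y$. Apply Lemma
\ref{lem:corner}(a) and (b) to each segment in turn.
\end{proof}

For the other two theorems we fix a chain of ladders
\begin{equation}\label{eqn:chain}
S=E_0\subset E_1\subset\cdots\subset E_N=R
\end{equation}
in which $E_t\setminus E_{t-1}$ is a single upper or lower corner $y_t$
of $E_t$. To obtain it, let $D$ be the set of cells of $R$ that are
$\succeq$ some cell of $S$. By convexity, $S$ is downward closed in $D$.
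Add the cells of $D\setminus S$ in an increasing order for $\preceq$,
and then those of $R\setminus D$ in a decreasing order.

\begin{proof}[Proof of Theorem \ref{thm:effects}]
The second statement is Lemma \ref{lem:narrow}. Suppose that $S$ is
$r$-wide, so that every $E_t$ is $r$-wide. Let $\nu_t$ be the number of
cells of $E_t$ on the antidiagonal through $y_t$. By Lemma
\ref{lem:corner}, each step of (\ref{eqn:chain}) is of one of two kinds.
\begin{itemize}
\item $\nu_t>r$, and $K(E_t)=K(E_{t-1})$.
\item $\nu_t\leq r$, and $x_{y_t}$ is transcendental over
$K(E_{t-1})(\theta_1,\ldots,\theta_r)$.
\end{itemize}
In both cases $\trdeg K(E_t)$ and $\delta(E_t)$ increase by the same
amount. Lemma \ref{lem:frame} now gives $\dim X_r=\delta(S)+r^2$.

Let $f$ be a symmetric polynomial in the effects. Then $f\in K(R)$ by
Lemma \ref{lem:frame}. Suppose that $f\in K(E_t)$ but
$f\notin K(E_{t-1})$. The step is then of the second kind, and $f$ is a
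nonconstant rational function of $x_{y_t}$ over $K(E_{t-1})$. So
$x_{y_t}$ is algebraic over $K(E_{t-1})(f)$, a contradiction. Hence
$f\in K(S)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:corner}(a) and (b), each step of (\ref{eqn:chain})
either leaves the field unchanged or adjoins a transcendental element.
Thus $K(R)$ is purely transcendental over $K(S)$, and $K(S)$ is
algebraically closed in $K(R)$. Since $L^{\Sym}\subset K(R)$, the last
statement follows. It implies the equivalence of (i) and (ii), because
$\trdeg L^{\Sym}=r(I+J)$.

By Theorem \ref{thm:effects}, (i) implies that $S$ is $r$-wide. So we
may assume that $S$ is $r$-wide, and then $\dim X_r=\delta(S)+r^2$.
Condition (ii) becomes
$\delta(S)=r(I+J-r)=\delta([1,I]\times[1,J])$. Comparing the two sums
term by term gives (\ref{eqn:anti}).
\end{proof}

\begin{Remark}
The proof is an algorithm for a general table of an identifiable
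mixture. Follow the chain (\ref{eqn:chain}). In case (a) of Lemma
\ref{lem:corner}, compute the new entry from one vanishing minor. In
case (b), give it a general value. The eigenvalues of the matrix
(\ref{eqn:odds}) are the effects, and (\ref{eqn:moments}) gives the
classes. On $[1,I]\times[1,J]$ the result does not depend on the values
chosen.
\end{Remark}

For a rectangular subtable the criteria take a simple form.

\begin{Corollary}\label{cor:rect}
Let $B$ be given by (\ref{eqn:rect}). Then $\dim X_r-\delta(S)$ is the
number of cells
\[
(i,j)\in S\cap\bigl([i^*-r+1,i^*]\times[j^*+1,j^*+r]\bigr)
\quad\text{with}\quad(i+r,j-r)\in S.
\]
The effects are identifiable if and only if
\begin{equation}\label{eqn:square}
[i^*-r+1,i^*+r]\times[j^*-r+1,j^*+r]\subset S.
\end{equation}
The mixture is identifiable if and only if (\ref{eqn:square}) and
(\ref{eqn:anti}) hold.
\end{Corollary}

\begin{proof}
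The change point divides the table into four blocks, and a subtable is
balanced if and only if it does not meet all four. Let $y=(i,j)\in S$.
If $(i+r,j-r)\notin S$, then $d(y)\leq r$ by (\ref{eqn:ladder}). There
are $\delta(S)$ such cells. Otherwise $[i,i+r]\times[j-r,j]\subset S$.
This square is balanced unless $i\leq i^*<i+r$ and $j-r\leq j^*<j$, and
in that case every subtable of size $r+1$ with upper right cell $y$
meets all four blocks. The dimension follows from Theorem \ref{thm:dim}.

It remains to show that (\ref{eqn:square}) holds if and only if $S$ is
$r$-wide. If it holds, each of the $r$ columns $j^*-r+1,\ldots,j^*$ has
at least $r$ red and $r$ blue cells in $S$, and so has at least $r$
cells of $S$ in any column cut. These cannot be covered by $r-1$ rows
and $r-1$ columns. Row cuts are treated in the same way.

If (\ref{eqn:square}) fails, then by (\ref{eqn:ladder}) the upper right
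or the lower left cell of the square is missing from $S$. By symmetry
let $(i^*-r+1,j^*+r)\notin S$. The row cut at $i^*$ meets $S$ in the
cells with $i\leq i^*$ and $j>j^*$. As $(i^*,j^*)\in S$, condition
(\ref{eqn:ladder}) shows that none of them has both $i\leq i^*-r+1$ and
$j\geq j^*+r$. So they are covered by $r-1$ rows and $r-1$ columns.
\end{proof}

In the rectangular case, known results on complete tables also give the
equations of the mixture. For $r=1$ these are the binomials of
\cite{AH}.

\begin{Proposition}\label{prop:GB}
Let $B$ be rectangular, and let $(z_{ij})$ be an $I\times J$ matrix of
variables. Take a term order in which the initial term of every minor is
its antidiagonal term. Then the minors of the balanced
$(r+1)\times(r+1)$ subtables of $S$ form a Gr\"obner basis of the ideal
of $X_r$.
\end{Proposition}

\begin{proof}
First let $S=[1,I]\times[1,J]$. The balanced minors are those of the
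top, bottom, left and right parts cut out by the change point. For a sum
of ideals of minors of submatrices, each consisting of consecutive rows
or of consecutive columns, the generating minors form a Gr\"obner basis
for a diagonal term order (\cite[Corollary 2.4]{Seccia}; see also
\cite[Theorem 1.2]{IL}). Reversing the columns gives the same statement
for our order. The initial ideal is squarefree, so the ideal is radical.

If the four parts of a matrix have rank at most $r$, then its four
blocks can be written as $A_sG_{st}B_t$, where $s,t\in\{1,2\}$ and the
$G_{st}$ are $r\times r$. For general $G_{st}$, we can absorb
$G_{12},G_{21},G_{22}$ in the outer factors and diagonalize the
remaining matrix, which gives the form (\ref{eqn:model}). Together with
(\ref{eqn:minors}), this shows that the zero set is $X_r$.

For a ladder $S$, a nonzero polynomial vanishing on $X_r$ also vanishes
on the variety of the complete table. Its initial term is therefore
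divisible by the antidiagonal term of a balanced minor. This
antidiagonal lies in $S$, and by (\ref{eqn:ladder}) so does the whole
subtable.
\end{proof}

\section{Examples}
We begin with the hydra table analyzed in \cite{AH}. It has $I=J=7$ and
the $22$ cells with $0\leq i-j\leq3$, and its change point is $(4,2)$.
All $13$ antidiagonals are nonempty, and (\ref{eqn:square}) holds for
$r=1$. So $\dim X_1=14$, in agreement with the $8$ degrees of freedom
used in \cite{AH}. No antidiagonal has more than two cells, so
$X_2=\CC^{22}$ for every poset ideal $B$. If $S$ were $2$-wide, Theorem
\ref{thm:effects} would give $\dim X_2=26$. Hence the effects of two
classes cannot be identified from this design, whatever subtable is
chosen.

Next let $I=J=6$, $S=\{(i,j):|i-j|\leq3\}$ and
$B=\{(i,j)\in S:i+j\leq6\}$. Table \ref{tbl:depth} shows the depths.
There are $12$ cells of depth $1$, $12$ of depth $2$ and $6$ of depth
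$3$. Thus $\dim X_2=24=2(I+J)$, and the mixture of two classes is
identifiable, with $6$ degrees of freedom left for a test of fit. The
mixture of three classes has dimension $30<36$ and is not identifiable.

\begin{table}[htbp]
\centering
\caption{Depths of the cells. Those of $B$ are in boldface, and $[0]$ is
a structural zero.}
\label{tbl:depth}
\[
\begin{array}{|c|c|c|c|c|c|}\hline
\mathbf{1}&\mathbf{2}&\mathbf{3}&\mathbf{3}&[0]&[0]\\ \hline
\mathbf{1}&\mathbf{2}&\mathbf{2}&\mathbf{2}&3&[0]\\ \hline
\mathbf{1}&\mathbf{2}&\mathbf{2}&2&2&3\\ \hline
\mathbf{1}&\mathbf{1}&1&2&3&3\\ \hline
[0]&1&1&2&2&2\\ \hline
[0]&[0]&1&1&1&1\\ \hline
\end{array}
\]
\end{table}

Finally, let $S$ be the complete $n\times n$ table and
$B=\{(i,j):i+j\leq n\}$. For $0\leq m<n$, the cut $C_m$ contains the
cells $(n+1-c,c)$ with $1\leq c\leq m$ and the cells $(n-c,c)$ with
$m<c<n$. These $n-1$ cells lie in distinct rows and distinct columns.
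The remaining column cuts and the row cuts contain such a set as well.
Hence $S$ is $r$-wide if $n\geq2r$. If $n<2r$, there are fewer cells
than parameters. So the mixture is identifiable if and only if
$n\geq2r$. For $n=2r$ we have $X_r=\CC^S$, and we obtain a canonical
form: a general complex $2r\times2r$ matrix is, in exactly one way, a
sum of $r$ rank one matrices, each rescaled by a constant on the
triangle $B$.

\section{Discussion}
We have determined the dimension and the identifiability of all mixtures
of the models in \cite{AH}. The key fact is that the entry in a corner
of a ladder is either free or a rational function of the other entries.

The assumption that $B$ is a poset ideal cannot simply be dropped. Let
$B$ be the diagonal of a complete $4\times4$ table, and let $r=2$. A
general $4\times4$ matrix with unknown diagonal has exactly two
completions of rank $2$. Indeed, the first two unknowns must lie on two
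general curves of bidegree $(1,1)$, and they determine the other two.
For each completion $(U_iW_j)$, the four linear equations
$U_iGW_i=x_{ii}$ determine the $2\times2$ matrix $G$. So this mixture
has the expected dimension $16$, but a general table has two complex
decompositions.

For a non-rectangular poset ideal, Theorem \ref{thm:dim} and its proof
show that balanced minors cut out $X_r$ where certain $r\times r$ minors
do not vanish. We have not been able to decide whether they always
generate its ideal. They need not form a Gr\"obner basis for the order
in Proposition \ref{prop:GB}. For example, take the complete $4\times4$
table, $B=[1,3]^2\setminus\{(3,3)\}$ and $r=2$. Then $X_2$ has
codimension $2$, but there are only two balanced minors of size $3$, and
their initial terms $z_{13}z_{22}z_{41}$ and $z_{14}z_{22}z_{31}$ have a
common factor. Another open problem is the identifiability of mixtures
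of the models with several change points in \cite{OT}.

\appendix
\section{Proofs of Lemmas \ref{lem:corner} and \ref{lem:narrow}}
We use only that the red cells form a poset ideal of a rectangle.

Transcendence will be shown as follows. Suppose that $g$ is algebraic
over $\CC(f_1,\ldots,f_n)$, where these are rational functions of the
parameters. Then $g$ is constant on every analytic curve through a
general point on which all the $f_i$ are constant, since it takes only
finitely many values there. We may allow $G$ to leave the diagonal
matrices along the curve. Indeed, its eigenvalues are distinct at the
starting point, so it is diagonalized by a matrix $T$ that is analytic
along the curve and starts at the identity. Replacing $(U_i,G,W_j)$ by
$(U_iT^{-1},TGT^{-1},TW_j)$ changes no $x_{ij}$.

For a column vector $\xi$, a row vector $\eta$ and small $t$, put
\[
h=\mathrm{Id}+t\xi\eta,\qquad\text{so that}\qquad
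h^{-1}=\mathrm{Id}-t'\xi\eta,\quad t'=\frac{t}{1+t\eta\xi}.
\]

\medskip\noindent{\it A deformation along a cut.}
Suppose that $E\cap C_n$ is covered by a set $P$ of rows and a set $Q$
of columns, with $|P|,|Q|\leq r-1$. Put $Z_c=GW_c$ for $c\leq n$ and
$Z_c=W_c$ for $c>n$. Then
\[
x_{pc}=\begin{cases}
U_pZ_c,&(p,c)\notin C_n,\\
U_pGZ_c,&(p,c)\in C_n\text{ is red},\\
U_pG^{-1}Z_c,&(p,c)\in C_n\text{ is blue}.
\end{cases}
\]
Keep all $U_p$ and $Z_c$ fixed, and replace $G$ by $Gh$. The entries
outside $C_n$ do not change. The entry in a cell $(p,c)$ of $C_n$
changes by
\begin{equation}\label{eqn:change}
t\,(U_pG\xi)(\eta W_c)\quad\text{if it is red},\qquad
-t'\,(U_p\xi)(\eta W_c)\quad\text{if it is blue}.
\end{equation}
No row meets $C_n$ in both colors. Put $V_p=U_pG$ if row $p$ meets it in
red cells, and $V_p=U_p$ otherwise. At a general point, any $r$ of the
vectors $V_p$ and the coordinate vectors are linearly independent, and
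the same is true for the $W_c$. So we can choose $\xi$ and $\eta$, with
all coordinates nonzero, such that
\[
V_p\xi=0\iff p\in P,\qquad \eta W_c=0\iff c\in Q.
\]
By (\ref{eqn:change}), all entries on $E$ are constant along this curve,
while the entry in any cell of $C_n$ outside the rows $P$ and the
columns $Q$ is not.

\begin{proof}[Proof of Lemma \ref{lem:narrow}]
By transposition we may assume that a column cut is covered. Along the
curve just constructed, the eigenvalues of $Gh$ are
$\theta_k(1+t\xi_k\eta_k)+O(t^2)$. If
$F\in\CC(\theta_1,\ldots,\theta_r)$ is algebraic over $K(E)$, then it is
constant on the curve, and so
\[
\sum_{k=1}^r\theta_k\frac{\partial F}{\partial\theta_k}\,\xi_k\eta_k=0.
\]
Now multiply each $a_{pk}$ by a general scalar $\lambda_k$. At the new
point we can use the same $\eta$ and the vector with coordinates
$\xi_k/\lambda_k$. The displayed identity then holds with $\xi_k$
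replaced by $\xi_k/\lambda_k$, so each of its terms vanishes. Thus all
partial derivatives of $F$ vanish at a general point, and $F$ is
constant.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:corner}]
For (a), take a balanced subtable of $E^+$ of size $r+1$ with upper
right cell $y$. By (\ref{eqn:minors}), its determinant is zero and the
cofactor of $x_y$ is not. Hence $x_y\in K(E)$.

Now let $d\leq r$. The reflection $(i,j)\mapsto(-j,-i)$, followed by an
exchange of the two colors, preserves upper corners, depths,
antidiagonals and the family of all cuts. It also preserves the model,
since
\[
a_{ik}b_{kj}\theta_k^{\eps}
=b_{kj}\,(a_{ik}\theta_k)\,(\theta_k^{-1})^{1-\eps}.
\]
So we may assume that $y=(i,j)$ is red. As $y$ is an upper corner,
\begin{equation}\label{eqn:above}
\text{every cell of $E$ in a row $\leq i$ lies in a column $<j$ and is
red.}
\end{equation}

Put $m=j-r$. Call a row $p>i$ {\it long} if it contains a cell of $E$ in
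a column $\leq m$. By (\ref{eqn:ladder}),
$[i,p]\times[m,j]\subset E^+$ for every long row $p$. Let $P$ be the set
of long rows $p$ in which $(p,m)$ and $(p,j)$ have the same color. Such
a row has one color on $[m,j]$, and so does row $i$. Therefore
$d\leq r$ implies
\[
|P|\leq r-1.
\]
Let $Q$ be the set of columns $c$ with $m<c<j$, so that $|Q|\leq r-1$.
There are two cases.

\medskip\noindent{\it Case 1: $(q,j)$ is blue for some long row $q$.}
We claim that $E\cap C_{j-1}$ is covered by the rows $P$ and the columns
$Q$. Let $(p,c)\in E$ be red with $c\geq j$. Then $p>i$ by
(\ref{eqn:above}), and $p<q$ because $(q,j)$ is blue. So $(p,m)$ and
$(p,j)$ belong to $E$. Both are red, and hence $p\in P$. Next let
$(p,c)\in E$ be blue with $c\leq m$. Then $p>i$ by (\ref{eqn:above}), so
row $p$ is long. Both $(p,m)$ and $(p,j)$ are blue, and again $p\in P$.
This proves the claim.

In particular, $E$ is not $r$-wide. The cell $y$ lies in $C_{j-1}$,
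outside the rows $P$ and the columns $Q$. The deformation along this cut
shows that $x_y$ is transcendental over $K(E)$.

\medskip\noindent{\it Case 2: $(p,j)$ is red for every long row $p$.}
Then every long row belongs to $P$, and every cell of $E$ in a column
$\leq m$ is red. If $\nu>r$, the rows $i+1,\ldots,i+r$ would all be
long, contrary to $|P|\leq r-1$. Hence $\nu\leq r$.

At a general point choose $\xi$ and $\eta$ with
\[
U_p\xi=0\ \ (p\in P),\quad U_i\xi\neq0,\qquad
\eta GW_c=0\ \ (c\in Q),\quad\eta GW_j\neq0.
\]
Keep $G$ fixed. Replace $U_p$ by $U_ph$ for $p\leq i$, and replace
$GW_c$ by $h^{-1}GW_c$ for $c\leq m$. We check that the entry in each
cell $(p,c)\in E$ is unchanged.
\begin{itemize}
\item If $p\leq i$ and $c\leq m$, the cell is red, and $h$ cancels
against $h^{-1}$.
\item If $p\leq i$ and $c>m$, the cell is red and $c\in Q$ by
(\ref{eqn:above}), so $hGW_c=GW_c$.
\item If $p>i$ and $c\leq m$, the cell is red and $p\in P$, so
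$U_ph^{-1}=U_p$.
\item If $p>i$ and $c>m$, none of its parameters is changed.
\end{itemize}
On the other hand, $x_y$ changes by $t\,(U_i\xi)(\eta GW_j)$. Since the
effects are constant on this curve, $x_y$ is transcendental over
$K(E)(\theta_1,\ldots,\theta_r)$.

\medskip
The two cases together prove (b). If $E$ is $r$-wide, only Case 2 can
occur, and this proves (c).
\end{proof}

\end{document}
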